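# Mutual information in the nonlinear Schrödinger channel. All orders in the nonlinearity, uniformly in SNR and signal duration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lossless nonlinear Schrödinger equation (NLSE) channel with distributed Gaussian noise. Signals are periodic in time, and propagation, noise and detection are confined to a finite band. For a Gaussian input with any bounded spectrum in this band, we prove that the mutual information per mode has an asymptotic expansion to every order in the nonlinearity parameter. At bounded dimensionless dispersion, the remainder is uniform in the signal-to-noise ratio (SNR) and in the number of modes. For a flat input spectrum no coefficient is singular at infinite SNR, as conjectured by Terekhov, Reznichenko and Turitsyn. We find the second-order coefficient at every SNR. We also prove an explicit nonperturbative bound on the nonlinear correction, valid for every dispersion and every input of finite power.

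## I. Introduction

The information carried by a noisy channel with input $X$ and output $Y$ is measured by the mutual information [1]

$$I(X;Y)=H[Y]-H[Y|X],\tag{1}$$

where $H$ is the differential entropy in nats. For a linear channel with white Gaussian noise and a flat Gaussian input on $M$ complex modes, it equals $M\log(1+\mathrm{SNR})$. In an optical fibre the Kerr effect mixes the signal with the noise along the whole link, and no closed formula is known.

Terekhov, Reznichenko and Turitsyn [2] considered a Gaussian input in a band $W$, propagating in a band $W'\supset W$. Using perturbation theory for a path integral, they obtained

$$\frac{I(X;Y)}{M}=\log\Big(1+\frac1\epsilon\Big)+O(\tilde\gamma^2)+O(\epsilon),\tag{2}$$

where $\epsilon=1/\mathrm{SNR}$ and $\tilde\gamma$ is the nonlinearity parameter. Their expansion contains singular terms $\tilde\gamma^p(\tilde\gamma/\epsilon)^k$. They showed that the terms with $p=0$ and the term $\tilde\gamma^2/\epsilon$ cancel, and conjectured that all the others cancel too.

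The closest later work is Ref. [3], where the same authors derived a determinant formula in the leading order in $\epsilon$ and calculated a $\tilde\gamma^2$ correction. Second-order calculations go back to Narimanov and Mitra [4]. They have been extended to pulse trains and explicit receivers [5], and there are related results for zero [6] and small [7] dispersion. These expansions are formal. They do not bound the remainder as the signal duration grows at fixed SNR, which is the limit that defines an information rate.

Rigorous results include the upper bound $\log(1+\mathrm{SNR})$, with power and modes counted over the whole propagation band [8, 9], and lower bounds at very high power in fixed dimension [10]. Neither determines the corrections in Eq. (2).

Here we replace Eq. (2) by an expansion to all orders, with a proved remainder. At bounded dispersion and bounded $W'/W$, the remainder is uniform in the duration and in $0<\epsilon\le1$. This proves the conjecture of Ref. [2] and removes the additive error $O(\epsilon)$. Our second-order coefficient holds at every SNR. Its large-SNR limit differs from the value given in Ref. [3].

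Section II defines the channel and gives a bound for arbitrary inputs. Section III states the expansion and its first coefficients, and Section IV concludes. The proofs are in the Supplementary Materials.

## II. The channel model and comparison with the linear channel

Let signals have period $T$, and put $\omega_k=2\pi k/T$. We use the same letter for a band, its set of indices and its width. The band $W'$ consists of $N$ consecutive integers containing zero, so its width is $2\pi N/T$. The number $N$ is called $M'$ in Ref. [2]. The channel is

$$d\psi_k=i\beta\omega_k^2\psi_k\,dz+\frac{i\gamma}{T}\sum_{k_1+k_2-k_3=k}\psi_{k_1}\psi_{k_2}\bar\psi_{k_3}\,dz+\sqrt Q\,d\eta_k,\tag{3}$$

with all indices in $W'$. Here $\beta\in\mathbb R$, $\gamma\ge0$ and $Q>0$. The $\eta_k$ are independent complex Brownian motions with $E|\eta_k(z)|^2=z$. The input $X=\psi(0)$ is independent of the noise, and the output is $Y=\psi(L)$.

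Let $I_{\rm lin}$ be the mutual information for the same input at $\gamma=0$. The signal power and the total noise power are

$$P_{\rm ave}=\frac1T\sum_kE|X_k|^2,\qquad P'_{\rm noise}=\frac{QLN}{T}.$$

**Theorem 1.** *For every input distribution of finite power and all values of the channel parameters,*

$$|I(X;Y)-I_{\rm lin}|\le N\gamma L\,\big(4P_{\rm ave}+3P'_{\rm noise}\big).\tag{4}$$

The bound covers discrete constellations and codebooks, and it contains no inverse power of the noise. Maximizing over inputs gives the same bound for the difference of the nonlinear and linear capacities under a power constraint.

## III. Nonlinear corrections to the mutual information in all orders

From now on the $X_k$ are independent circular Gaussian variables with variances $0\le P_k\le P$. Then $I_{\rm lin}=\sum_k\log(1+P_k/QL)$. We introduce the dimensionless parameters

$$g=\frac{\gamma L(P+QL)N}{T},\qquad \nu=\frac{QL}{P+QL},\qquad p_k=\frac{P_k}{P+QL},\qquad \kappa=|\beta|LW'^2.\tag{5}$$

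**Theorem 2.** *There are coefficients $c_j$, independent of $g$, such that for all $n\ge1$ and $g\ge0$*

$$\Big|I(X;Y)-I_{\rm lin}-N\sum_{j=2}^nc_jg^j\Big|\le C_{n,\kappa}\,N g^{n+1}.\tag{6}$$

*The constant depends only on $n$ and on an upper bound for $\kappa$. The coefficients have the following properties.*

*(a) $|c_j|\le C_j$, where $C_j$ depends only on $j$.*

*(b) Suppose the spectrum is flat: $P_k=P$ on a set $W\subset W'$ and $P_k=0$ elsewhere. Then $c_j$ is a polynomial in $\nu$ whose degree and coefficients are bounded in terms of $j$ alone.*

*(c) Suppose $W'$ is centred at zero and $p_k=p(k/N)$, where $p$ is a fixed function with finitely many discontinuities. Then each $c_j$ converges as $N\to\infty$ at fixed $\nu$ and $\beta LW'^2$.*

In case (c), the upper and lower limits of $I/N$ as $T\to\infty$ therefore have the same complete asymptotic series.

For a flat spectrum on $M$ modes, the parameters of Ref. [2] are $\epsilon=QL/P$ and $\tilde\gamma=\gamma LPM/T$. Substituting $g=\tilde\gamma(1+\epsilon)N/M$ and $\nu=\epsilon/(1+\epsilon)$ gives the conjectured cancellation.

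**Corollary.** *For a flat spectrum, $0<\epsilon\le1$ and every $n\ge1$,*

$$\frac{I(X;Y)}{M}=\log\Big(1+\frac1\epsilon\Big)+\sum_{j=2}^n\tilde c_j(\epsilon)\,\tilde\gamma^j+O(\tilde\gamma^{n+1}).\tag{7}$$

*Each $\tilde c_j=(N/M)^{j+1}(1+\epsilon)^jc_j$ is a rational function of $\epsilon$ with no pole at $\epsilon=0$. The implied constant depends only on $n$ and on upper bounds for $\kappa$ and $N/M$.*

In particular, no restriction on $\tilde\gamma/\epsilon$ is needed.

To give explicit coefficients, call $(k_1,k_2,k_3,k_4)\in W'^4$ a *quartet* if $k_1+k_2=k_3+k_4$. For a quartet, abbreviate $p_{k_j}$ and $\omega_{k_j}$ to $p_j$ and $\omega_j$, and put

$$n_j(s)=p_j+\nu s,\qquad \Omega=\beta L(\omega_1^2+\omega_2^2-\omega_3^2-\omega_4^2),$$

$$\Gamma(s)=n_1n_2n_3n_4\Big(\frac1{n_1}+\frac1{n_2}-\frac1{n_3}-\frac1{n_4}\Big).$$

**Theorem 3.** *(a) For every spectrum, SNR and dispersion,*

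$$
\begin{aligned}
c_2=\frac1{N^3}\sum_{\rm quartets}\int_0^1\!dt\int_0^t\!ds\,\cos\big(\Omega(t-s)\big)\Big\{&\frac{\Gamma(s)[\Gamma(1)-\Gamma(t)]}{\prod_jn_j(1)}-4s(1-t)(p_1p_2+p_3p_4)\\
&-\nu s^2(1-t^2)(p_1+p_2+p_3+p_4)\Big\}.
\end{aligned}\tag{8}
$$

*(b) Let $\beta=0$ and let the spectrum be flat. Let $W$ and $W'$ be intervals centred at zero, with $N\ge9M$. For $\tilde\gamma,\epsilon\le1$,*

$$\frac{I(X;Y)}{M}=\log\Big(1+\frac1\epsilon\Big)-\frac{2}{135}\tilde\gamma^4+O\Big(\tilde\gamma^6+\tilde\gamma^2\epsilon+\frac{\tilde\gamma^2}{M}\Big).\tag{9}$$

*The implied constant depends only on an upper bound for $N/M$.*

For a flat spectrum at infinite SNR, Eq. (8) reduces to

$$\tilde c_2(0)=\frac1{M^3}\sum_{k_1,k_2,k_3\in W}\int_0^1\!dx\,\cos(\Omega x)\Big\{-\tfrac43(1-x)^3\chi_W(k_4)+\big[4(1-x)^2-\tfrac83(1-x)^3\big]\chi_{W'\setminus W}(k_4)\Big\},\tag{10}$$

where $k_4=k_1+k_2-k_3$ and $\chi$ denotes an indicator function.

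At $\beta=0$, a triple has weight $-1/3$ if $k_4\in W$ and weight $+2/3$ if $k_4\in W'\setminus W$. For a long interval $W$, two thirds of the triples have $k_4\in W$. Hence $\tilde c_2(0)$ tends to $-2/9$ for $W'=W$, and to zero for concentric bands with $W'\ge3W$.

Ref. [3] gives $-1/3$ for $\beta=0$ and $W'\gg W$. That is the value obtained if every triple receives the in-band weight. In Section S4 B we evaluate the determinant formula of Ref. [3] directly and again find zero. The leading correction in this limit is the quartic term of Eq. (9).

## IV. Conclusion

For the band-limited NLSE channel with Gaussian input, we have proved an expansion of the mutual information to every order in the nonlinearity. At bounded $\kappa$ it is uniform in the SNR and the signal duration. For a flat spectrum all terms singular in $\epsilon$ cancel. For arbitrary inputs of finite power, Eq. (4) bounds the correction without any expansion.

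The series is asymptotic, and we do not claim that it converges. We have not shown that its remainder is uniform as $\kappa\to\infty$ or $W'/W\to\infty$. For the capacity, the expansion provides a lower bound only.

---

# Supplementary Materials

## S1. Entropy estimates and arbitrary inputs

### A. Notation

We regard $\mathbb V=\mathbb C^N$ as a real Euclidean space with $\langle a,b\rangle=2\,\mathrm{Re}\sum a_k\bar b_k$. A standard Gaussian vector then has $E|Z_k|^2=1$. The norm $\|\cdot\|$ is Euclidean for vectors and Hilbert–Schmidt for tensors.

We identify $a\in\mathbb V$ with the function $a(\theta)=N^{-1/2}\sum a_ke^{ik\theta}$, and write

$$\mathbb M=E\int_0^{2\pi}\frac{d\theta}{2\pi},\qquad [a]_p=(\mathbb M|a|^p)^{1/p}.$$

Thus $E\langle a,b\rangle=2N\,\mathrm{Re}\,\mathbb M(a\bar b)$.

Let $\Pi$ be the Fourier projection onto $W'$, and let $D$ be the multiplier $\beta L\omega_k^2$. M. Riesz's theorem and Bernstein's inequality [11] give, for $1<p<\infty$,

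$$\|\Pi\|_{L^p\to L^p}\le C_p,\qquad \|D\|_{L^p\to L^p}\le\kappa,\qquad \|e^{isD}\|_{L^p\to L^p}\le e^{\kappa|s|}.\tag{S1}$$

The last two bounds are on $\mathbb V$. None depends on $N$.

Put $s=z/L$, $\sigma=\sqrt\nu$ and $u_s=e^{-isD}\psi/\sqrt{P+QL}$, and rescale $X$ accordingly. For Theorem 1, any $P>0$ may be used. Equation (3) becomes

$$u_s=X+\sigma B_s+\int_0^sb_t(u_t)\,dt,\qquad b_t(u)=e^{-itD}\Pi f(e^{itD}u),\qquad f(w)=ig|w|^2w,\tag{S2}$$

where $B$ is a standard Brownian motion in $\mathbb V$.

The drift is Hamiltonian, hence divergence-free, and $\langle b_t(u),u\rangle=0$. Therefore solutions are global, $[u_s]_2^2=[X]_2^2+\nu s$, and all moments are finite if those of $X$ are.

We write $\rho$ for the score of a random vector, that is, the gradient of its log-density evaluated at the vector. Its Fisher information is $J=E\|\rho\|^2$. The conditional version, averaged over $X$, is $J(\cdot|X)$.

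**Lemma 1.** *Let $A,A',A_\lambda$ be square-integrable vectors in $\mathbb R^d$, let $Z$ be an independent standard Gaussian vector, and let $\tau>0$.*

*(a) The score of $Y=A+\tau Z$ is $-E[Z|Y]/\tau$.*

*(b) Suppose $A_\lambda=A_0+\int_0^\lambda\dot A$ with $\sup_\lambda E\|\dot A_\lambda\|^2<\infty$. Then $H[A_\lambda+\tau Z]$ is absolutely continuous in $\lambda$, with derivative $-E\langle\dot A_\lambda,\rho_\lambda\rangle$.*

*(c) $|H[A+\tau Z]-H[A'+\tau Z]|\le\tau^{-1}(d\,E\|A-A'\|^2)^{1/2}$.*

*(d) $0\le H[A+\tau Z]-H[A]\le\tau^2J(A)/2$.*

These facts are standard. Part (a) is Gaussian integration by parts. Part (b) is the chain rule for entropy along a curve with square-integrable velocity and bounded Fisher information [12, Ch. 10]. Part (c) follows from (a) and (b) by linear interpolation; compare [13]. Part (d) follows from de Bruijn's identity, since $J$ decreases under convolution.

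Applying (d) conditionally on $X$, together with data processing, gives

$$0\le I(X;A)-I(X;A+\tau Z)\le\tau^2J(A|X)/2.\tag{S3}$$

### B. Proof of Theorem 1

The argument is an entropy version of the DiPerna–Lions commutator estimate [14]. It uses two samples from the posterior distribution, a standard device in Bayesian inference.

First let $X$ be bounded. We switch the nonlinearity off at distance $s$ and add an independent Gaussian noise $\delta Z_0$:

$$Y^s=X+\sigma B_1+\int_0^sb_t(u_t)\,dt+\delta Z_0=u_s+\tau Z,\qquad \tau^2=\nu(1-s)+\delta^2.$$

Here $Z$ is standard and independent of $(X,u_s)$. Write $u=u_s$, and let $(u',Z')$ be a conditionally independent copy of $(u,Z)$ given $Y^s$. We have $E\langle b_s(u),Z\rangle=0$ and $u-u'=\tau(Z'-Z)$. Lemma 1(a,b) and symmetry between the two copies give

$$\frac{d}{ds}H[Y^s]=\frac1\tau E\langle b_s(u),Z'-Z\rangle=\frac1{2\tau^2}E\langle b_s(u)-b_s(u'),u-u'\rangle.$$

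For complex $w,w'$ and $m=(w+w')/2$, direct calculation gives

$$\mathrm{Re}\big[(f(w)-f(w'))\overline{(w-w')}\big]=g\,\mathrm{Im}\big[\bar m^2(w-w')^2\big].\tag{S4}$$

The modulus of this expression is at most $g|w^2-w'^2|^2/4$.

Let $U,U',y$ be the images of $u,u',Y^s$ under $e^{isD}$, evaluated at a point $\theta$. The conditional mean minimizes the mean square error, so

$$E|U^2-U'^2|^2\le2E|U^2-y^2|^2=8\tau^2E|U|^2+4\tau^4.$$

Consequently

$$\Big|\frac d{ds}H[Y^s]\Big|\le gN\big(2[X]_2^2+2\nu s+\tau^2\big).$$

Conditioning on $X$ gives the same bound for $H[Y^s|X]$. Integration over $s$ yields

$$|I(X;Y^1)-I(X;Y^0)|\le gN\big(4[X]_2^2+3\nu+2\delta^2\big).$$

For unbounded $X$, apply this to $X\mathbf 1_{\|X\|\le R}$ and let $R\to\infty$. The outputs converge in mean square, so the entropies converge by Lemma 1(c).

Finally let $\delta\to0$. Both mutual informations converge, by data processing and lower semicontinuity. Since $g[X]_2^2=\gamma LP_{\rm ave}$ and $g\nu=\gamma LP'_{\rm noise}$, this proves Eq. (4). ∎

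## S2. Reduction to a nearly Gaussian channel

From here on $0<g\le1$ and $X_k=\sqrt{p_k}\,\Xi_k$, with $\Xi$ standard Gaussian. Constants may depend on $\kappa$, on exponents and on orders of expansion, but not on $N$, $\sigma$, $g$ or the spectrum. A quantity is *negligible* if it is $O(g^K)$ for every $K$.

### A. Saturation of the nonlinearity

Fix a smooth function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. Put $f^\circ(w)=\chi(g|w|^2)f(w)$ and $R=g^{-1/2}$. Then

$$|\nabla f^\circ|+|\nabla^2f^\circ|\le C,\qquad |\nabla^j(f-f^\circ)(w)|\le C|w|^{3-j}\mathbf 1_{|w|>R}\quad(j=0,1).\tag{S5}$$

Let $b^\circ$ be the corresponding drift, which is again Hamiltonian. Let $v$ solve Eq. (S2) with $b^\circ$ in place of $b$, and with the same $X$ and $B$.

By Eqs. (S1) and (S5), $b^\circ$ is Lipschitz on $L^p(d\theta)$, with a uniform constant for each $1<p<\infty$. Gronwall's inequality gives $[v_s]_p\le C_p$. It also gives deterministic $L^p$ bounds for the linearized saturated flow and its inverse, along any trajectory.

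**Lemma 2.** *The quantity $\sup_s[u_s-v_s]_4$ is negligible.*

*Proof.* We use a relative energy, in the manner of Dafermos [15]. Put $U=e^{isD}u$, $V=e^{isD}v$, $r=U-V$ and

$$\mathcal B(V,r)=\tfrac14|V+r|^4-\tfrac14|V|^4-\mathrm{Re}(|V|^2\bar Vr).$$

Taylor's formula gives

$$\mathcal B\ge|r|^2\int_0^1(1-t)|V+tr|^2dt\ge|r|^4/36.$$

The gradient of $\mathcal B$ in $r$ is $q_1=|U|^2U-|V|^2V$. Let $q_2$ be its gradient in $V$. Then

$$|q_1|\le C(|V|^2|r|+|r|^3),\qquad |q_2|\le C(|V||r|^2+|r|^3).$$

The difference $r$ satisfies

$$\dot r=iDr+ig\Pi q_1+\varepsilon,\qquad \varepsilon=\Pi(f-f^\circ)(V).$$

Every norm $[\varepsilon]_p$ is negligible, by Eq. (S5) and the moment bounds for $V$.

The Laplacian of $\mathcal B$ in $V$ equals $4|r|^2$. Also $\mathrm{Re}\int\bar q_1\,i\Pi q_1\,d\theta=0$, which removes the terms of degree five and six in $r$. Itô's formula therefore gives

$$\frac d{ds}\mathbb M\mathcal B=\mathrm{Re}\,\mathbb M\big[\bar q_1(iDr+\varepsilon)+\bar q_2(iDV+\Pi f^\circ(V))\big]+\nu[r]_2^2.$$

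By Eq. (S4),

$$\frac d{ds}[r]_2^2\le Cg\,\mathbb M(|V|^2|r|^2+|r|^4)+2\,\mathbb M|r\varepsilon|.$$

Set $\mathcal E=g^{-1}[r]_2^2+\mathbb M\mathcal B$ and $\Theta=1+|V|+|DV|+|\Pi f^\circ(V)|$. All moments of $\Theta$ are bounded. Young's inequality and $[Dr]_p\le\kappa[r]_p$ give

$$\dot{\mathcal E}\le C\,\mathbb M(\Theta^4|r|^2+|r|^4)+\text{negligible}.$$

Now

$$\Theta^4|r|^2\le g^{-1}|r|^2+|r|^4+\Theta^8\mathbf 1_{\Theta^4>1/g},$$

and the last term has negligible mean. Thus $\dot{\mathcal E}\le C\mathcal E+\text{negligible}$. Since $\mathcal E(0)=0$, Gronwall's inequality completes the proof. ∎

**Lemma 3.** *$J(u_1|X)+J(v_1|X)\le CN/\sigma^2$.*

*Proof.* We use integration by parts along a deterministic shift of the path, as in Wang [16]. Fix $a\in\mathbb V$. The adapted variation of $B$ with derivative $\sigma^{-1}(a-s\nabla b_s(u_s)a)$ produces the variation $sa$ of $u_s$. Malliavin duality [17] gives, conditionally on $X$,

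$$E\,\partial_a\varphi(u_1)=\sigma^{-1}E\Big[\varphi(u_1)\int_0^1\langle a-s\nabla b_s(u_s)a,\,dB_s\rangle\Big]$$

for test functions $\varphi$. To justify this for the cubic drift, multiply the drift by a smooth cutoff in $\|u\|$ and then remove the cutoff. The identity $\langle b,u\rangle=0$ is preserved, so all moments stay bounded in this limit.

Summing the resulting score bounds over an orthonormal basis gives

$$\sigma^2J(u_1|X)\le4N+2\sup_sE\|\nabla b_s(u_s)\|^2.$$

The Fourier basis vectors have constant modulus. Hence $E\|\nabla b_s(u_s)\|^2\le CN[U_s]_4^4$, which is $O(N)$ by Lemma 2. The same argument applies to $v$. ∎

### B. Removal of the large peaks

Lemma 2 does not make $u-v$ small compared with the noise, because $\sigma$ can be arbitrarily small. To compare the mutual informations we also use incompressibility.

**Lemma 4.** *The quantity $N^{-1}|I(X;u_1)-I(X;v_1)|$ is negligible.*

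*Proof.* Let $\Phi_s$ and $\Psi_s$ be the saturated flows from $s$ to $1$, with and without noise respectively. Put $e_s=b_s-b_s^\circ$. For $0<\tau\le1$ and an independent standard $Z$, set

$$Y^s=\Phi_s(u_s)+\sigma\tau Z,\qquad w=\Psi_s^{-1}(Y^s).$$

The curve $Y^s$ joins $v_1+\sigma\tau Z$ to $u_1+\sigma\tau Z$. The noise is additive, so variation of constants holds pathwise and gives $\dot Y^s=\nabla\Phi_s(u_s)e_s(u_s)$.

The map $\Psi_s$ preserves volume. It therefore carries $e_s$ to a divergence-free field, whose value at $Y^s$ is $\nabla\Psi_s(w)e_s(w)$. This field and its derivative grow polynomially, so by Gaussian integration by parts it is orthogonal to $Z$ in $L^2$. Lemma 1 then gives

$$\frac d{ds}H[Y^s]=\frac1{\sigma\tau}E\big\langle\nabla\Phi_s(u_s)e_s(u_s)-\nabla\Psi_s(w)e_s(w),\;E[Z|Y^s]\big\rangle.\tag{S6}$$

Let $a_t$ and $w_t$, for $s\le t\le1$, be the noisy and noiseless saturated trajectories starting from $u_s$ and $w$. Their endpoints differ by $\sigma\tau Z$. Gronwall's inequality, run backwards, gives $[a_t-w_t]_p\le C_p\sigma$ for every finite $p$.

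Both $e^{isD}u_s$ and $e^{isD}w$ thus have the form $r+y$, where $[r]_4$ is negligible and all $[y]_p$ are bounded. Moreover,

$$|r+y|\mathbf 1_{|r+y|>R}\le2|r|+2|y|\mathbf 1_{|y|>R/2},$$

so the left side has negligible norm $[\cdot]_4$. Equation (S5) and Hölder's inequality now show that

$$[e_s(u_s)]_{4/3}\quad\text{and}\quad\sigma^{-1}[e_s(u_s)-e_s(w)]_{8/5}$$

are negligible. Duhamel's formula and the bound on $\nabla^2f^\circ$ give

$$\big[(\nabla\Phi_s(u_s)-\nabla\Psi_s(w))e_s(u_s)\big]_{8/7}\le C\sup_t[a_t-w_t]_8\,[e_s(u_s)]_{4/3}.$$

The first argument of the scalar product in Eq. (S6) therefore has norm $[\cdot]_{8/7}$ at most $\sigma$ times a negligible quantity. The second has norm $[\cdot]_8\le[Z]_8\le C$. Hence $|dH[Y^s]/ds|\le C_KNg^{2K}/\tau$ for every $K$.

The same estimate holds for $H[Y^s|X]$, with $E[Z|Y^s,X]$ in Eq. (S6). By Eq. (S3) and Lemma 3, removing $\sigma\tau Z$ at the two endpoints costs $O(N\tau^2)$. It remains to take $\tau=g^K$. ∎

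### C. Back-propagation of the output

As in Ref. [3], we undo the noiseless evolution. Define $\zeta$ by $\Psi_0^{-1}(v_1)=X+\sigma\zeta$. Then $I(X;v_1)=I(X;X+\sigma\zeta)$.

Let $v_s+\sigma\zeta_s$ be the noiseless saturated trajectory ending at $v_1$. Then $\zeta=\zeta_0$, and

$$\zeta_s=B_1-B_s-\int_s^1dt\int_0^1d\lambda\;\nabla b_t^\circ(v_t+\lambda\sigma\zeta_t)\,\zeta_t.\tag{S7}$$

Iterating Eqs. (S2) and (S7) with the cubic drift $b$ defines formal series $\sum g^jv_s^{(j)}$ and $\sum g^j\zeta_s^{(j)}$. Their coefficients are polynomial functionals of $X$, $B$ and $\sigma$. **They contain no negative power of $\sigma$.** A superscript $K$ will denote truncation at order $K$. We write $\zeta^K=\zeta_0^K$, whose leading term is $B_1$.

**Lemma 5.** *$J(\zeta|X)\le CN$, and $E\|\zeta-\zeta^K\|^2\le C_KNg^{2K}$ for every $K$.*

*Proof.* Under the volume-preserving map $\Psi_0^{-1}$, the score is multiplied by the bounded matrix $(\nabla\Psi_0)^*$. Lemma 3 and scaling by $\sigma$ give the first claim.

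All coefficients of the two series have bounded norms $[\cdot]_p$, by Eq. (S1) and Hölder's inequality. By Eq. (S5), their truncations solve the saturated equations up to errors $O(g^K)$ in each such norm. Thus $[v_s-v_s^K]_4=O(g^K)$.

The pointwise function $q(v,\zeta)=[f^\circ(v+\sigma\zeta)-f^\circ(v)]/\sigma$ satisfies

$$|q(v,\zeta)-q(v',\zeta')|\le C|\zeta-\zeta'|+C|\zeta'||v-v'|.$$

Backward Gronwall applied to Eq. (S7) now gives $[\zeta_s-\zeta_s^K]_2=O(g^K)$. ∎

## S3. Expansion of the mutual information

### A. Counting powers of the number of modes

We put the usual power counting for connected diagrams in a form suited to Wiener chaos. The pair $(\Xi,B)$ is a standard Gaussian process over $\mathfrak H=\mathbb V\oplus L^2([0,1];\mathbb V)$. Further copies of $\mathbb V$ are added when auxiliary noises occur. We write $\mathbf D$ for the Malliavin derivative and $\boldsymbol\delta$ for its adjoint [17].

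Shifts of $\theta$ act orthogonally on these spaces. After complexification, each space splits into eigenspaces labelled by a frequency $q\in W'\cup(-W')$. There are at most $2N$ labels.

Call a tensor with $m\ge0$ legs *regular* if it is shift-invariant and its frequency blocks satisfy

$$\|A_{q_1\dots q_m}\|\le CN^{1-m/2}.$$

Shift invariance forces $\sum q_j=0$. Hence $\|A\|^2=O(N)$ if $m\ge1$, and $|A|=O(N)$ if $m=0$.

Contracting two regular tensors along $l\ge1$ pairs of legs gives a regular tensor. Indeed, if they have $m$ and $m'$ legs, each block of the result is a sum of at most $(2N)^{l-1}$ terms of norm $O(N^{2-(m+m')/2})$. Its norm is therefore $O(N^{1-(m+m'-2l)/2})$.

Call a random tensor *regular* if it is a finite sum of multiple Wiener integrals with regular kernels. Here both the free legs and the integrated legs are counted. The constants and the number and order of the integrals must be uniform in the parameters. A regular random tensor has $E\|A\|^2=O(N)$ if it has a free leg, and $|EA|=O(N)$ otherwise.

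This class is closed under the following operations:

- sums, and integrals of uniformly regular families over subintervals of $[0,1]$;
- applying to one leg a uniformly bounded operator that commutes with shifts;
- $\mathbf D$ and $\boldsymbol\delta$, which turn an integrated leg into a free leg or conversely;
- contraction of two members along at least one free leg.

The last property follows from the product formula for multiple integrals, which only adds further contractions between the two kernels.

The vectors $X$ and $B_s$ are regular. The cubic map $b_s/g$ is given by a regular four-leg tensor, since its entries are $O(1/N)$. Thus all $v_s^{(j)}$ and $\zeta_s^{(j)}$ are regular. Dispersion enters only through phases, so their regularity constants do not depend on $\kappa$.

### B. Entropy of a nearly Gaussian vector

Let $\mathbb F$ be $\mathbb V$ or $\mathbb V^2$. Let $F=G+\sum_{j\ge1}g^jF_j$ be a formal series of regular random vectors in $\mathbb F$, where $G$ is a standard Gaussian vector in the first chaos.

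Conditioning on $G$ and integrating by parts gives a unique series $\mathcal P=1+g\mathcal P_1+\cdots$, with polynomial coefficients, such that

$$E\varphi(F)=E[\varphi(G)\mathcal P(G)]$$

for all polynomials $\varphi$. We define the formal entropy increment by

$$h[F]=\sum_{j\ge1}g^jh_j[F]=\tfrac12E\big(\|F\|^2-\|G\|^2\big)-E[\mathcal P\log\mathcal P](G).\tag{S8}$$

Formal entropy expansions of this kind are familiar [4, 18], as are Malliavin representations of the score [17, 19]. The next lemma supplies an error estimate proportional to $N$.

**Lemma 6.** *Let $Z_*$ be a regular centred Gaussian vector and $Z$ a standard one, independent of each other and of $F$. Then $|h_j[F]|\le C_jN$, and for $0<g,\tau\le1$*

$$\Big|H[F^K+\tau Z_*+\tau^2Z]-H[G]-\sum_{j=1}^Kg^jh_j[F]\Big|\le C_KN\big(\tau+g^{K+1}\tau^{-2}\big).$$

*The constants depend only on the orders and on the regularity bounds.*

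*Proof. Step 1: a formal score.* Write $G=\boldsymbol\delta\iota$, where $\iota:\mathbb F\to\mathfrak H$ is an isometry commuting with shifts. We construct series $\mathcal V=\iota+\sum g^j\mathcal V_j$ and $S(y)=y+\sum g^jS_j(y)$ such that

$$(\mathbf DF)\,\mathcal V=1,\qquad \boldsymbol\delta\mathcal V=S(F).\tag{S9}$$

The $\mathcal V_j$ will be regular random operators from $\mathbb F$ to $\mathfrak H$. The $S_j$ will be polynomial maps with regular coefficient tensors.

At order $j$ the equations read

$$\iota^*\mathcal V_j=R_j,\qquad \boldsymbol\delta\mathcal V_j=S_j(G)+R_j',$$

where $R_j$ and $R_j'$ are regular and known from lower orders. Put $A=R_j'-\boldsymbol\delta(\iota R_j)$ and define $S_j(G)=-E[A|G]$.

This conditional expectation applies $\iota^*$ to each integrated leg, so it is a Hermite polynomial in $G$ with regular kernels. Passing to ordinary monomials only requires contractions with the identity of $\mathbb F$, which is regular. So $S_j$ has the required form.

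With $\pi=\iota\iota^*$, we have

$$1-\pi^{\otimes m}=\sum_{l=1}^m\pi^{\otimes(l-1)}\otimes(1-\pi)\otimes1^{\otimes(m-l)}.$$

Thus $A-E[A|G]$ is a sum of multiple integrals, each with one leg in $\ker\iota^*$. Freeing that leg gives a regular $\mathcal V_j^\perp$ with $\iota^*\mathcal V_j^\perp=0$ and $\boldsymbol\delta\mathcal V_j^\perp=A-E[A|G]$. Then $\mathcal V_j=\iota R_j+\mathcal V_j^\perp$ solves both equations.

*Step 2: the coefficients.* By Eq. (S9) and duality,

$$E\langle\varphi(F),S(F)\rangle=E\,\mathrm{div}\,\varphi(F)$$

for polynomial vector fields $\varphi$. Hence $S(y)=y-\nabla\log\mathcal P(y)$. Differentiating Eq. (S8) gives

$$\partial_gh[F]=E\langle\partial_gF,S(F)\rangle.\tag{S10}$$

Every coefficient on the right is $O(N)$ by regularity.

*Step 3: the actual score.* Evaluate the truncated series at $\lambda\in[0,g]$. Then

$$(\mathbf DF^K)\mathcal V^K=1+\lambda^{K+1}\mathcal R,\qquad \boldsymbol\delta\mathcal V^K=S^K(F^K)+\lambda^{K+1}\mathcal R',$$

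with regular $\mathcal R$ and $\mathcal R'$. Put $Y_\lambda=F^K+\tau Z_*+\tau^2Z$. For a test field $\varphi$, duality followed by integration by parts in $Z$ gives

$$E\,\mathrm{div}\,\varphi(Y_\lambda)=E\big\langle\varphi(Y_\lambda),\;\boldsymbol\delta\mathcal V^K-\lambda^{K+1}\tau^{-2}\mathcal R^*Z\big\rangle.$$

Therefore $-\rho_\lambda$ is the conditional expectation of the second argument given $Y_\lambda$. The vector $S^K(Y_\lambda)$ is measurable with respect to $Y_\lambda$, and it differs from $S^K(F^K)$ by $\tau$ times a regular vector. It follows that

$$\big(E\|\rho_\lambda+S^K(F^K)\|^2\big)^{1/2}\le C\sqrt N\,\big(\tau+g^{K+1}\tau^{-2}\big).$$

Lemma 1(b) now gives

$$\frac d{d\lambda}H[Y_\lambda]=E\langle\partial_\lambda F^K,S^K(F^K)\rangle+O\big(N(\tau+g^{K+1}\tau^{-2})\big).$$

The first term is a polynomial in $\lambda$ with coefficients $O(N)$. It agrees with Eq. (S10) through order $K-1$. Integrate over $[0,g]$ and use $H[Y_0]=H[G]+O(N\tau^2)$, which holds because $Y_0$ is Gaussian. ∎

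### C. Cancellation of the singular corrections in all orders

*Proof of Theorem 2.* Put $\zeta'=\zeta^K+\tau Z$, with $Z$ an independent standard vector. Lemma 5, Eq. (S3) and Lemma 1(c) give

$$|I(X;X+\sigma\zeta)-I(X;X+\sigma\zeta')|\le CN(\tau^2+g^K/\tau).\tag{S11}$$

Define a linear map $\mathcal O:\mathbb V^2\to\mathbb V$ by

$$\mathcal O(\xi,y)_k=\frac{\sqrt{p_k}\,\xi_k+\sigma y_k}{\sqrt{p_k+\nu}}.$$

It commutes with shifts and satisfies $\mathcal O\mathcal O^*=1$. Put $F'=(\Xi,\zeta')$ and $G=(\Xi,B_1)$. The scaling rule for entropy gives the exact identity

$$I(X;X+\sigma\zeta')=I_{\rm lin}+\big(H[\mathcal OF']-H[\mathcal OG]\big)-\big(H[F']-H[G]\big).\tag{S12}$$

Conditionally on $B$, the score of $F'$ is

$$\big(-\Xi+\tau^{-1}(\partial_\Xi\zeta^K)^*Z,\;-\tau^{-1}Z\big).$$

Fisher information decreases under mixing and under orthogonal projection. By regularity of $\partial_\Xi\zeta^K$,

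$$J(\mathcal OF')\le J(F')\le CN/\tau^2.$$

By Lemma 1(d), adding $\tau^2$ times a fresh standard Gaussian vector changes each of $H[F']$ and $H[\mathcal OF']$ by $O(N\tau^2)$.

Lemma 6 now applies to the series $F=(\Xi,\sum g^j\zeta_0^{(j)})$ and to $\mathcal OF$. Choose $\tau=g^{n+1}$ and $K=3n+3$. Together with Lemma 4 and Eqs. (S11) and (S12), this proves the expansion for $g\le1$, with

$$Nc_j=h_j[\mathcal OF]-h_j[F].\tag{S13}$$

Part (a) follows from Lemma 6, and $c_1=0$ is shown in Section S4 A. For $g>1$, Eq. (6) follows from (a) and Theorem 1, which gives $|I-I_{\rm lin}|\le4Ng$.

*Part (b).* Put $\alpha=\sqrt{1-\nu}$ and let $\Pi_W$ be the projection onto $W$. Then

$$X=\alpha\Pi_W\Xi,\qquad \mathcal O(\xi,y)=\Pi_W(\alpha\xi+\sigma y)+(1-\Pi_W)y.$$

The construction of $c_j$ makes sense on the whole circle $\alpha^2+\sigma^2=1$. It produces a polynomial in $\alpha$ and $\sigma$ whose degree is bounded in terms of $j$.

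Reversing the sign of $(\alpha,\Xi)$, or of $(\sigma,B)$, changes $F$ and $\mathcal OF$ only by orthogonal maps. These leave Eq. (S8) unchanged. So $c_j$ is even in $\alpha$ and in $\sigma$, and is therefore a polynomial in $\nu$. It has bounded degree and is bounded on $[0,1]$ by (a). Hence its coefficients are bounded.

*Part (c).* Every kernel in the construction is a fixed finite sum of tensors whose blocks, on $\sum q_j=0$, have the form

$$N^{1-m/2}\,N^{-\ell}\sum_{k\in\mathbb Z^\ell}a(q/N,k/N).$$

Here $a$ is independent of $N$, bounded and compactly supported, and its restriction to any linear subspace is continuous almost everywhere on that subspace.

This form holds with $\ell=0$ for $\Xi$, $X$, $B_s$, $\mathcal O$ and the cubic vertex. It is preserved by the operations of Section S3 A used in the construction. In a contraction, one frequency is eliminated by a linear relation and the others become summation variables. For integrals over $s$ one uses dominated convergence. Taking $m=0$ shows that $c_j$ is a finite sum of convergent Riemann sums. ∎

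## S4. Calculation of the coefficients

### A. Corrections of the first and second order

Fix $\sigma>0$. The vector $(v_1-X)/\sigma$ also has a regular expansion with the two properties in Lemma 5, now with constants that depend on $\sigma$. The argument of Section S3 C applies to it. Asymptotic coefficients are unique, so we may evaluate Eq. (S13) without back-propagation.

We treat the two entropies together:

- for the output entropy, put $w_s=u_s$ and $n_k(s)=p_k+\nu s$;
- for the conditional entropy, fix $X$, put $w_s=u_s-X$ and $n_k(s)=\nu s$, and average over $X$ at the end.

At $g=0$, $w_s$ is Gaussian with mode variances $n_k(s)$. Let $E_0$ denote expectation at $g=0$. The drift is $b_s=ig\,\partial\mathcal H_s/\partial\bar u$, where

$$\mathcal H_s=\frac1{2N}\sum_{\rm quartets}e^{i\Omega s}u_1u_2\bar u_3\bar u_4.$$

Let $g\phi_{s,t}$ be the derivative of $\sum_k|w_k|^2/n_k(t)$ along $b_s$, evaluated at $w_s$. Duhamel's formula and $\mathrm{div}\,b_s=0$ show that the first-order relative density of $w_t$ is $\int_0^tE_0[\phi_{s,s}|w_t]\,ds$.

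By Itô's formula, the first term of Eq. (S8) equals $g\int_0^1E\phi_{t,1}\,dt$. The second equals $-\tfrac12g^2E\mathcal P_1^2+O(g^3)$. Hence $h_1=\int_0^1E_0\phi_{t,1}\,dt$, and

$$h_2=\int_0^1dt\int_0^tds\;E_0\Big\{\phi_{s,s}\phi_{t,1}-E_0[\phi_{s,s}|w_1]\,E_0[\phi_{t,t}|w_1]\Big\}.\tag{S14}$$

Expand $\mathcal H_s$ in Wick monomials of $w_s$. For each monomial put

$$\Lambda(s)=\prod n_k(s),\qquad q(s)=\sum\pm\frac1{n_k(s)},\qquad \Gamma=\Lambda q.$$

The product and the sum run over its factors, with sign $+$ for $w$ and $-$ for $\bar w$. Passing from $\mathcal H_s$ to $\phi_{s,t}$ multiplies the monomial by $-iq(t)$. The constant term has $q=0$, so $h_1=0$ and $c_1=0$.

Wick monomials are mutually orthogonal martingales. Conditioning one on $w_1$ gives $\Lambda(s)/\Lambda(1)$ times its value at $s=1$. A monomial with coefficient $a(s)$ therefore contributes

$$\mathsf m\;\mathrm{Re}\big[a(s)\overline{a(t)}\big]\;\frac{\Gamma(s)[\Gamma(1)-\Gamma(t)]}{\Lambda(1)}\tag{S15}$$

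to the integrand in Eq. (S14). Here $\mathsf m$ is the product of the factorials of its exponents.

For the output entropy, the quadratic Wick terms are diagonal and have $q=0$. The quartic terms, with symmetry factor $2!\,2!$, give the first term of Eq. (8).

For the conditional entropy, a monomial with $l$ factors $w$ and $l'$ factors $\bar w$ has $\Gamma(s)=(l-l')(\nu s)^{l+l'-1}$. Expression (S15) vanishes if $l=l'$ or $l+l'=1$. The only remaining terms, with subscripts now labelling the members of a quartet, are

$$\frac1{2N}\sum e^{i\Omega s}w_1w_2\bar X_3\bar X_4,\qquad \frac1N\sum e^{i\Omega s}:\!w_1w_2\bar w_3\!:\bar X_4,$$

and their conjugates. After averaging over $X$, they contribute $N^{-2}\cos(\Omega(t-s))$ per quartet, multiplied by $4s(1-t)p_3p_4$ and $2\nu s^2(1-t^2)p_4$ respectively. Adding the conjugates and symmetrizing proves Theorem 3(a). ∎

To obtain Eq. (10), take a flat spectrum and let $\nu\to0$. The braces in Eq. (8) tend to:

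- $-8s(1-t)$ if all four indices lie in $W$;
- $2(1-t)-4s(1-t)$ if exactly three do;
- zero otherwise.

In the second case there are four equivalent positions for the outside index. Integration at fixed $x=t-s$ gives Eq. (10).

### B. Correction of the fourth order at zero dispersion

At $\beta=0$ and for centred bands, complex conjugation of the field reverses the sign of $g$. All odd coefficients therefore vanish. By the Corollary and Theorem 2(b), it suffices to find $\tilde c_2(0)$ and $\tilde c_4(0)$ up to $O(1/M)$.

At $\sigma=0$, the formal solution of Eq. (S7) is $\zeta=\int_0^1\mathcal J_s^{-1}dB_s$, where $\mathcal J_s$ is the Jacobian at $X$ of the noiseless flow from $0$ to $s$. Given $X$, this series is Gaussian with covariance

$$\Sigma=\int_0^1\mathcal J_s^{-1}(\mathcal J_s^{-1})^*\,ds.$$

Also $\mathcal OF=\Pi_W\Xi+(1-\Pi_W)\zeta$. The Gaussian entropy formula and Jacobi's identity for complementary minors give

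$$h[\mathcal OF]-h[F]=\tfrac12E\log\det\big(\Sigma^{-1}\big)_{WW}.\tag{S16}$$

This is the determinant formula of Ref. [3], Eqs. (39) and (43), here as an identity of formal series.

Through fourth order, the block $(\Sigma^{-1})_{WW}$ involves products of at most nine functions with spectrum in $W$. Since $N\ge9M$, the projection $\Pi$ may be omitted.

Normalize the input to a field $x(\theta)$ of unit variance, and put $\mu=\tilde\gamma|x|^2$. The flow is then $x\mapsto xe^{i\mu s}$. In the frame $(x,ix)/|x|$, its Jacobian is a shear of size $2\mu s$ followed by a rotation. Thus

$$\Sigma=\begin{pmatrix}1&-\mu\\-\mu&1+4\mu^2/3\end{pmatrix},\qquad \Sigma^{-1}w=(1+\mathsf a)w+\mathsf b\bar w,$$

$$\mathsf a=\frac{\mu^2/3}{1+\mu^2/3},\qquad \mathsf b=\frac{\tilde\gamma x^2(i+2\mu/3)}{1+\mu^2/3}.$$

Put $\mathsf A=\Pi_W\mathsf a\Pi_W$ and $\mathsf C=\Pi_W\mathsf b\Pi_W\bar{\mathsf b}\Pi_W$. Antilinear maps have zero real trace. Through fourth order, Eq. (S16) therefore equals

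$$E\,\mathrm{tr}\big(\mathsf A-\tfrac12\mathsf A^2-\tfrac12\mathsf C+\mathsf A\mathsf C-\tfrac14\mathsf C^2\big),\tag{S17}$$

where the trace is complex.

The covariance of $x$ is $\Delta(\theta)=M^{-1}\sum_{k\in W}e^{ik\theta}$, and the kernel of $\Pi_W$ is $M\Delta$. Wick's theorem reduces each trace to cycles whose edges carry powers $\Delta^{m_1},\dots,\Delta^{m_l}$. By Fourier transformation, such a cycle contributes $M\{m_1,\dots,m_l\}+O(1)$, where

$$\{m_1,\dots,m_l\}=\int_{\mathbb R}\prod_i\big(\mathbf 1_{[-1/2,1/2]}\big)^{*m_i}(y)\,dy.$$

The values needed are

$$\{1,1\}=1,\qquad \{1,3\}=\{1,1,3\}=\tfrac23,\qquad \{1,5\}=\tfrac{11}{20},$$

$$\{1,3,3\}=\{1,3,1,3\}=\tfrac9{20},\qquad \{2,2,2\}=\tfrac12,\qquad \{2,2,2,2\}=\tfrac25.$$

Up to $O(1/M)$, the coefficient of $\tilde\gamma^2$ per mode is $\tfrac23-\{1,3\}=0$, in agreement with Eq. (10). To the same accuracy, the coefficients of $\tilde\gamma^4$ in $M^{-1}E\,\mathrm{tr}$ are:

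| Operator | Wick sum | Value |
|---|---|---|
| $\mathsf A$ | $-4!/9$ | $-8/3$ |
| $\mathsf A^2$ | $\tfrac49\big(\{1,1\}+4\{1,3\}+\{1,5\}\big)$ | $253/135$ |
| $\mathsf C$ | $\tfrac49\big(6\{1,5\}+18\{1,3\}\big)-16\{1,3\}$ | $-58/15$ |
| $\mathsf A\mathsf C$ | $\tfrac13\big(4\{1,3,3\}+16\{2,2,2\}+4\{1,1,3\}\big)$ | $187/45$ |
| $\mathsf C^2$ | $8\{1,3,1,3\}+16\{2,2,2,2\}$ | $10$ |

Substitution in Eq. (S17) gives

$$\tilde c_4(0)=-\frac83-\frac{253}{270}+\frac{29}{15}+\frac{187}{45}-\frac52+O(1/M)=-\frac2{135}+O(1/M).$$

Equation (7) with $n=5$ now proves Theorem 3(b). ∎
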